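# The Critical Temperature for (α, η)-D-Stationarity in Nonsmooth DC Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate (α, η)-D-stationarity, introduced by Lu, Zhou and Sun, asks that no η-active linearization of a difference-of-convex (DC) objective $F$ yield a decrease of more than ϵ. It was designed for algorithms that examine all these linearizations. We ask when it holds at a random point chosen without reference to the DC decomposition. For the Gibbs distribution proportional to $e^{-\beta F}$ on $\mathbb R^n$ we find the exact threshold $\beta_c=n(1+\log s)/\epsilon$, where $s\ge1$ solves $s=(1+\eta/\epsilon)(1+\log s)$. For $\beta=\lambda\beta_c$ with fixed $\lambda>1$, a sample fails to be stationary with probability exponentially small in $n$, uniformly over all DC problems, and we determine the worst-case exponent. For $\beta\le\beta_c$ the failure probability can be arbitrarily close to one. No smoothness, curvature bound or restriction on the number of pieces is needed. Equilibrium is not needed either: for Lipschitz $F$ and $\beta$ slightly above $\beta_c$, the Metropolis walk reaches such a point in $e^{\beta\eta}$ steps times a polynomial, however slowly it mixes. The factor $e^{\beta\eta}$ cannot be removed. As $n$ and $\eta/\epsilon$ grow, the walk attains the best exponent of any method that uses only values of $F$.

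**Keywords:** nonsmooth DC program, approximate D-stationary point, Gibbs distribution, Metropolis algorithm, Hardy inequality

**AMS subject classifications:** 90C26, 90C56, 60J22, 26D15

## 1 Introduction

A nonsmooth difference-of-convex (DC) program has several notions of stationary point, and the stronger ones are usually reached by algorithms built for the purpose. This paper studies one such notion for the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\qquad g(x):=\max_{y\in\mathcal Y}\psi(x,y),\tag{1.1}$$

under the following standing hypotheses.

**Assumption 1.**

*(a) $f$ is proper, closed and convex.*

*(b) $\mathcal Y$ is a compact subset of a Euclidean space. For some open convex set $\Omega\supseteq\operatorname{dom}(f)$, the function $\psi$ is continuous on $\Omega\times\mathcal Y$, and each $\psi(\cdot,y)$ is convex and continuously differentiable on $\Omega$.*

*(c) $F^*:=\inf F$ is finite.*

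For finite $\mathcal Y$, Pang et al. [17] obtained directional-stationary (D-stationary) points by solving one convex subproblem for each index in

$$\mathcal A(x,\eta):=\{y\in\mathcal Y:\psi(x,y)\ge g(x)-\eta\}.$$

Lu, Zhou and Sun [13] identified the stronger property that this enumeration delivers, called (α, η)-D-stationarity. They proved that $O(\epsilon^{-2})$ iterations suffice for its ϵ-approximate version. When $\mathcal Y$ is infinite, each of their iterations requires a global solution of a generally nonconvex subproblem over $\mathcal A(x,\eta)$.

Feng and Yuan [5] and Niu [16] use randomization to reduce the work for finite $\mathcal Y$, and Le Thi et al. [12] treat general continuous convex $g$. Greenstein and Hallak [6] show that random trial steps, accepted by comparing function values, make all accumulation points D-stationary almost surely. These later results concern ordinary D-stationarity, and for general $g$ their D-stationarity guarantees are asymptotic.

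The notion in [13] depends on the decomposition of $F$ and imposes conditions on pieces that are not active. One might therefore expect that such points must be sought deliberately. We ask instead whether they are *typical*: does a random point with density proportional to $e^{-\beta F}$ have the property, and how large must $\beta$ be?

The answer depends only on $n$, $\eta\ge0$ and $\epsilon>0$. Define $s\ge1$ and $\beta_c$ by

$$\frac{s}{1+\log s}=1+\frac\eta\epsilon,\qquad \beta_c:=\frac{n(1+\log s)}{\epsilon}=\frac{ns}{\eta+\epsilon}.\tag{1.2}$$

For $\beta>\beta_c$ put

$$\lambda:=\beta/\beta_c,\qquad p:=\big(\lambda\,(es)^{1-\lambda}\big)^n<1.\tag{1.3}$$

We prove that, for every $\alpha\in(0,\infty]$, the supremum over all problems (1.1) of the probability of non-stationarity equals $1$ if $\beta\le\beta_c$, and lies between

$$\frac{p}{1+e\sqrt n(\lambda-1)}\quad\text{and}\quad p$$

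if $\beta>\beta_c$. The upper bound follows from a sharp exponential moment inequality. When $g=0$, that inequality recovers the estimate $\mathbb EF-F^*\le n/\beta$ underlying simulated annealing for convex problems, due to Kalai and Vempala [10] for linear objectives on convex bodies. Nonconvex versions of this estimate, such as the one in [18], involve smoothness and dissipativity constants. Ours contains no constant of the problem.

Sampling from $e^{-\beta F}$ can be as hard as global minimization, so we also prove a version away from equilibrium. It shows that the Metropolis walk becomes stationary after $e^{\beta\eta}$ steps, up to a factor polynomial in $n$ and the other parameters. Thus the active-set tolerance η plays the role of an activation energy.

Factors of this form are classical in the low-temperature asymptotics of annealing [7, 8], where the dimension is fixed. Bounds polynomial in the dimension are known under smoothness assumptions. Zhang et al. [19] bound hitting times of approximate local minima for objectives close to a smooth function. Chen and Sridharan [2] derive Poincaré inequalities for $\beta=\Omega(n)$ from smooth Lyapunov functions. The works [1, 3, 4] study small Fisher information as a form of stationarity for sampling, and [14] gives a Langevin sampler for a class of DC potentials. To our knowledge, no relation between these distributions and (α, η)-D-stationarity has been established before.

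Section 2 contains the definitions and a volume lemma. Section 3 determines the critical temperature, and Section 4 treats distributions away from equilibrium. Section 5 analyzes the Metropolis walk and gives lower bounds. Section 6 discusses the limits of the results.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. We set $F=+\infty$ outside $\operatorname{dom}(f)$ and $1/\infty=0$. For $\beta>0$ let $d\mu=e^{-\beta F}dx$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. If $0<\mu(\mathbb R^n)<\infty$, we say that the *Gibbs distribution* $\pi:=\mu/\mu(\mathbb R^n)$ exists.

Let $\mathcal M$ be the set of affine functions $\ell$ with $\ell\le g$ on $\operatorname{dom}(f)$, regarded as a closed subset of $\mathbb R^{n+1}$. For $\ell\in\mathcal M$, the function $\varphi_\ell:=f-\ell$ is a closed convex majorant of $F$. Several sets below are projections of Borel sets. They are analytic and hence Lebesgue measurable.

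## 2 Preliminaries

We first recall the notion under study and define a residual that controls it.

**Definition 1 ([13]).** *Let $\alpha\in(0,\infty]$ and $\eta,\epsilon\ge0$. A point $x\in\operatorname{dom}(f)$ is an ϵ-approximate (α, η)-D-stationary point of (1.1) if*

$$F(x)\le f(z)-\psi(x,y)-\langle\nabla_x\psi(x,y),z-x\rangle+\frac{\|z-x\|^2}{2\alpha}+\epsilon\quad\forall z\in\mathbb R^n,\ y\in\mathcal A(x,\eta).$$

The value $\alpha=\infty$, which we have added, gives the strongest condition.

**Definition 2 (residual).** *For $x\in\operatorname{dom}(f)$ let*

$$R_{\alpha,\eta}(x):=\sup\Big\{F(x)-\varphi_\ell(z)-\frac{\|z-x\|^2}{2\alpha}:\ z\in\mathbb R^n,\ \ell\in\mathcal M,\ \varphi_\ell(x)\le F(x)+\eta\Big\},$$

*and let $\mathcal N(\alpha,\eta,\epsilon):=\{x\in\operatorname{dom}(f):R_{\alpha,\eta}(x)>\epsilon\}$.*

Every linearization of $\psi(\cdot,y)$ belongs to $\mathcal M$. Hence every point of $\operatorname{dom}(f)$ that violates Definition 1 lies in $\mathcal N(\alpha,\eta,\epsilon)\subseteq\mathcal N(\infty,\eta,\epsilon)$. Our upper bounds concern these larger sets, while our lower bounds concern Definition 1 itself.

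The following lemma says that a damped step of the DC algorithm cannot compress volume more than a homothety does. Its monotonicity argument is modeled on McCann's displacement interpolation [15]. Here the map being interpolated is a composition of two monotone maps and need not itself be monotone.

**Lemma 1.** *Let $Q$ be a compact convex set that meets $\operatorname{dom}(f)$. For $i=1,\dots,k$, let $\ell_i\in\mathcal M$ and $c_i\in\mathbb R$, and let $z_i$ minimize $\varphi_{\ell_i}$ over $Q$. Let $i(x)$ be the smallest index maximizing $\ell_i(x)+c_i$. For $t\in[0,1)$, the map*

$$T_t(x):=(1-t)x+tz_{i(x)}$$

*is injective, and every Borel function $h\ge0$ satisfies*

$$\int h(T_t(x))\,dx\le(1-t)^{-n}\int h(z)\,dz.\tag{2.1}$$

*Proof.* Let $v_i=\nabla\ell_i$. Adding $\varphi_{\ell_i}(z_i)\le\varphi_{\ell_i}(z_j)$ and $\varphi_{\ell_j}(z_j)\le\varphi_{\ell_j}(z_i)$ gives $\langle v_i-v_j,z_i-z_j\rangle\ge0$. Suppose that $i=i(x)<j=i(x')$. Then

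$$\ell_i(x)+c_i\ge\ell_j(x)+c_j,\qquad \ell_j(x')+c_j>\ell_i(x')+c_i,$$

so $\langle v_i-v_j,x-x'\rangle>0$. It follows that $\langle v_i-v_j,T_t(x)-T_t(x')\rangle>0$. Thus the cells $\{x:i(x)=i\}$ have disjoint images. On each cell, $T_t$ is a homothety of ratio $1-t$. Changing variables cell by cell proves (2.1). □

For $\eta\ge0$ and $\epsilon>0$ we shall repeatedly use the function

$$K(t):=(1-t)^{-n}e^{\beta(\eta-t(\eta+\epsilon))},\qquad t\in[0,1).$$

The number $s$ in (1.2) is well defined because $s/(1+\log s)$ increases strictly from $1$ to $\infty$ on $[1,\infty)$. If $\beta>\beta_c$, then

$$t_*:=1-\frac{n}{\beta(\eta+\epsilon)}=1-\frac1{\lambda s}\in(0,1).$$

We have $(\log K)'(t)=n/(1-t)-\beta(\eta+\epsilon)\le0$ on $[0,t_*]$, and $\beta\epsilon=\lambda n(1+\log s)$. Therefore

$$K(t)\le e^{\beta\eta}\quad(0\le t\le t_*),\qquad K(t_*)=(\lambda s)^ne^{n-\beta\epsilon}=p.\tag{2.2}$$

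## 3 Stationarity of Gibbs samples

In this section π is assumed to exist, and $X$ denotes a random point with law π.

### 3.1 An exponential moment inequality

**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(i) For every $t\in(0,1)$,*

$$\mathbb E\exp\Big(\beta\sup_{\eta\ge0}\big[tR_{\infty,\eta}(X)-(1-t)\eta\big]\Big)\le(1-t)^{-n}.\tag{3.1}$$

*(ii) $\mathbb E\,R_{\infty,0}(X)\le n/\beta$.*

*Both inequalities are equalities when $f$ is a norm and $g=0$.*

*Proof.* (i) By Definition 2, the supremum in (3.1) equals $F(X)-F_t(X)$, where

$$F_t(x):=\inf_{\ell\in\mathcal M}\big\{(1-t)\varphi_\ell(x)+t\inf\varphi_\ell\big\}.$$

So we must show that

$$\int e^{-\beta F_t}dx\le(1-t)^{-n}\int e^{-\beta F}dx.\tag{3.2}$$

Each number $\inf\varphi_\ell$ is finite, since $\varphi_\ell\ge F^*$. The affine functions $(1-t)\ell-t\inf\varphi_\ell$ form a subset of $\mathbb R^{n+1}$, and so have a countable dense subfamily. Hence the infimum defining $F_t$ may be restricted to a sequence $\ell_1,\ell_2,\dots$ that does not depend on $x$.

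Fix $k$ and a cube $Q$ that meets $\operatorname{dom}(f)$. Put $d_i=\min_Q\varphi_{\ell_i}$ and apply Lemma 1 with $c_i=-td_i/(1-t)$. For $x\in\operatorname{dom}(f)$, convexity and the choice of $i(x)$ give

$$F(T_t(x))\le\varphi_{\ell_{i(x)}}(T_t(x))\le\min_{i\le k}\big\{(1-t)\varphi_{\ell_i}(x)+td_i\big\}.$$

By (2.1) with $h=e^{-\beta F}$,

$$\int\exp\Big(-\beta\min_{i\le k}\big\{(1-t)\varphi_{\ell_i}(x)+td_i\big\}\Big)dx\le(1-t)^{-n}\int e^{-\beta F}dx.$$

Let $Q$ increase to $\mathbb R^n$ and then let $k\to\infty$. Monotone convergence yields (3.2).

(ii) Keeping only $\eta=0$ in (3.1) and using Jensen's inequality, we get $\beta t\,\mathbb ER_{\infty,0}(X)\le-n\log(1-t)$. Divide by $t$ and let $t\downarrow0$.

If $f$ is a norm and $g=0$, then $R_{\infty,\eta}=f$ for all η, and $\beta f(X)$ has the Gamma distribution with shape $n$ and scale $1$. This gives equality in both statements. □

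### 3.2 The critical temperature

**Theorem 2.** *Let $n\ge1$, $\alpha\in(0,\infty]$, $\eta\ge0$ and $\epsilon,\beta>0$. Let $P^*$ be the supremum of*

$$\mathbb P\big(X\text{ is not an ϵ-approximate }(\alpha,\eta)\text{-D-stationary point}\big)$$

*over all problems (1.1) on $\mathbb R^n$ that satisfy Assumption 1 and for which π exists.*

*(i) If $\beta>\beta_c$, then $\pi(\mathcal N(\infty,\eta,\epsilon))\le p$ for every such problem. In particular, $P^*\le p$.*

*(ii) If $\beta>\beta_c$, then $P^*\ge p/(1+e\sqrt n(\lambda-1))$.*

*(iii) If $\beta\le\beta_c$, then $P^*=1$.*

*Proof.* (i) On $\mathcal N(\infty,\eta,\epsilon)$ the supremum in (3.1) exceeds $t\epsilon-(1-t)\eta$. By Markov's inequality this set has probability at most $K(t)$. Take $t=t_*$ and use (2.2).

(ii) Fix $\epsilon'>\epsilon$. For the moment let $s,\beta_c,\lambda,p$ refer to the pair $(\eta,\epsilon')$, and assume that $\lambda>1$. Put $\theta=n/\beta_c$, so that

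$$\epsilon'=\theta(1+\log s),\qquad\eta=\theta(s-1-\log s).$$

For $D>s\theta$ consider the problem

$$f(x)=\|x\|,\qquad\psi(x,y)=\langle y,x\rangle+\theta\log(1-\|y\|),\qquad\mathcal Y=B(0,1-\theta/D).$$

With $r=\|x\|$, its objective is $F(x)=\min\{ur-\theta\log u:\theta/D\le u\le1\}$. Hence $F(x)\ge h(r)$, with equality for $r\le D$, where

$$h(r)=\begin{cases}r,&r\le\theta,\\ \theta(1+\log(r/\theta)),&r\ge\theta.\end{cases}$$

Suppose that $s\theta\le r\le D$, and take $y=(1-s\theta/r)x/r\in\mathcal Y$. Direct substitution gives

$$f(x)-\psi(x,y)=F(x)+\eta,\qquad f(0)-\psi(0,y)=F(x)-\epsilon'.$$

Thus $x$ violates Definition 1 when $\alpha=\infty$. For finite α, replace $f(x)$ and $\psi(x,y)$ by $f(Mx)$ and $\psi(Mx,y)$, where $D^2/(2\alpha M^2)<\epsilon'-\epsilon$. The rescaled shell has the same Gibbs probability, and all its points violate Definition 1.

Let $a=\beta\theta=\lambda n>n$. Using polar coordinates and letting $D\to\infty$, we obtain

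$$P^*\ge\frac{\int_{s\theta}^\infty e^{-\beta h(r)}r^{n-1}dr}{\int_0^\infty e^{-\beta h(r)}r^{n-1}dr}\ge\frac{e^{-a}s^{n-a}/(a-n)}{(n-1)!\,a^{-n}+e^{-a}/(a-n)}.$$

Multiply the numerator and the denominator by $(a-n)(e\lambda)^n$. Since $n!\le e\sqrt n(n/e)^n$ and $\lambda e^{1-\lambda}\le1$, this gives

$$P^*\ge\frac{p}{(\lambda-1)\,n!\,(e/n)^n+(\lambda e^{1-\lambda})^n}\ge\frac{p}{1+e\sqrt n(\lambda-1)}.\tag{3.3}$$

As a function of $\epsilon'$, the threshold $\beta_c$ is continuous and decreases strictly to $0$. Under the hypothesis of (ii), every $\epsilon'>\epsilon$ therefore has $\lambda>1$. Letting $\epsilon'\downarrow\epsilon$ in (3.3) proves (ii).

(iii) There is an $\epsilon_0\ge\epsilon$ at which the threshold equals β. Apply (3.3) with $\epsilon'\downarrow\epsilon_0$. Then $\lambda\downarrow1$ while $s$ stays bounded, so the right-hand side tends to $1$. □

A single sample satisfies the resulting trade-off for all η at once.

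**Corollary 1.** *Let $\lambda>1$ and $\theta=\lambda n/\beta$. With probability at least $1-\frac{\lambda}{\lambda-1}(\lambda e^{1-\lambda})^n$,*

$$R_{\infty,\ \theta(\sigma-1-\log\sigma)}(X)\le\theta(1+\log\sigma)+\frac1\beta\qquad\text{for all }\sigma\ge1.$$

*Proof.* For $\eta=\theta(\sigma-1-\log\sigma)$ and $\epsilon=\theta(1+\log\sigma)$, equation (1.2) gives $s=\sigma$ and $\beta=\lambda\beta_c$. Apply Theorem 2 (i) at $\sigma_k=e^{k/(\lambda n)}$ for $k\ge1$. The failure probabilities sum to at most

$$(\lambda e^{1-\lambda})^n\sum_{k\ge1}e^{-k(\lambda-1)/\lambda}\le\frac{\lambda}{\lambda-1}(\lambda e^{1-\lambda})^n.$$

For $\sigma\in[\sigma_{k-1},\sigma_k]$, use the monotonicity of $R_{\infty,\eta}$ in η and the bound $\theta\log(\sigma_k/\sigma)\le1/\beta$. □

**Remark 1.** For $\lambda=2$, the corollary says that with probability at least $1-2(2/e)^n$,

$$R_{\infty,\eta}(X)=O\Big(\frac n\beta\log\big(2+\frac{\beta\eta}n\big)\Big)\qquad\text{for all }\eta\ge0,$$

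with an absolute constant. The error thus grows only logarithmically with the tolerance η. Moreover, $R_{\infty,\eta}(x)\le\epsilon$ implies $\partial_\gamma g(x)\subseteq\partial_{\gamma+\epsilon}f(x)$ for all $\gamma\in[0,\eta]$, where $\partial_\gamma$ denotes the γ-subdifferential.

## 4 Stationarity of distributions away from equilibrium

We now replace π by a distribution that is only in local equilibrium. The idea is to join each point of $\mathcal N$ to a lower point by a segment and to bound the congestion of these segments, as in the canonical path method [9]. The linearizations selected in the proof of Theorem 1 need not be η-active, so their segments may cross high barriers. We avoid this by making a separate selection in each thin band of objective values.

Fix $\eta\ge0$ and $\epsilon>0$. For a compact convex set $Q$, let $\mathcal N_Q$ be the set of $x\in Q\cap\operatorname{dom}(f)$ for which some $\ell\in\mathcal M$ and $z\in Q$ satisfy

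$$\varphi_\ell(x)\le F(x)+\eta,\qquad\varphi_\ell(z)<F(x)-\epsilon.$$

**Lemma 2.** *There are Borel sets $E_1\subseteq E_2\subseteq\dots\subseteq Q$ whose union contains $\mathcal N_Q$, and Borel maps $z_k:E_k\to Q$, such that*

$$\int_{E_k}h\big((1-t)x+tz_k(x)\big)\,d\mu(x)\le5K(t)\int_Qh\,d\mu\tag{4.1}$$

*for all $k$, all $t\in[0,1)$ and all Borel functions $h\ge0$.*

*Proof.* For $j\in\mathbb Z$ define

$$S_j=\{x\in Q:j-1\le\beta F(x)<j\},\qquad\mathcal M_j=\{\ell\in\mathcal M:\min_Q\varphi_\ell\le j/\beta-\epsilon\}.$$

Discard the indices with $\mathcal M_j=\emptyset$. For each remaining $j$ choose a sequence $(\ell_{j,i})_{i\ge1}$ dense in $\mathcal M_j$, and set

$$E_{j,k}=\Big\{x\in S_j:\min_{i\le k}\varphi_{\ell_{j,i}}(x)<j/\beta+\eta\Big\},\qquad E_k=\bigcup_jE_{j,k}.$$

If $x\in\mathcal N_Q\cap S_j$, the associated $\ell$ lies in $\mathcal M_j$ and satisfies $\varphi_\ell(x)<j/\beta+\eta$. By density, $x\in E_{j,k}$ for all large $k$.

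Apply Lemma 1 to $\ell_{j,1},\dots,\ell_{j,k}$ with all $c_i=0$. For $x\in E_{j,k}$, let $z_k(x)$ be the minimizer selected there. This choice does not depend on $t$. Put $\gamma=\beta(\eta-t(\eta+\epsilon))$. For $x\in E_{j,k}$ we have $T_t(x)\in Q$, and by convexity

$$\beta F(T_t(x))\le(1-t)(j+\beta\eta)+t(j-\beta\epsilon)=j+\gamma.$$

Since $e^{-\beta F}\le e^{1-j}$ on $S_j$, inequality (2.1) gives

$$\int_{E_{j,k}}h(T_t(x))\,d\mu(x)\le(1-t)^{-n}\int_Qh(z)\,e^{1-j}\,\mathbf 1_{\{j\ge\beta F(z)-\gamma\}}\,dz.$$

Sum over $j$. For each $z$ the geometric series is at most $\frac{e^2}{e-1}e^{\gamma-\beta F(z)}$, and $e^2/(e-1)<5$. This proves (4.1). □

The lemma yields a Hardy inequality for the non-stationary set.

**Theorem 3.** *Suppose that $\operatorname{dom}(f)$ has nonempty interior and finite diameter $D$, and that $\beta>\beta_c$. Let $\mathcal N=\mathcal N(\infty,\eta,\epsilon)$. Then every $w\in C^1(\mathbb R^n)$ satisfies*

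$$\|w\mathbf 1_{\mathcal N}\|_\mu\le\sqrt{5p}\,\|w\|_\mu+D\sqrt{5e^{\beta\eta}}\,\|\nabla w\|_\mu.\tag{4.2}$$

*Proof.* Let $Q$ be the closure of $\operatorname{dom}(f)$, so that $\mathcal N=\mathcal N_Q$. For $x\in E_k$ write $x_t=(1-t)x+tz_k(x)$. Then

$$|w(x)|\le|w(x_{t_*})|+D\int_0^{t_*}\|\nabla w(x_t)\|\,dt.$$

Take norms in $L^2(E_k,\mu)$, and apply Minkowski's inequality, (4.1) and (2.2). Letting $k\to\infty$ gives (4.2). □

**Corollary 2.** *Under the hypotheses of Theorem 3, the following statements hold.*

*(i) Let $d\nu=w^2d\pi$ be a probability measure with $w\in C^1$, and let $I(\nu|\pi)=4\int\|\nabla w\|^2d\pi$ be its relative Fisher information. Then*

$$\nu(\mathcal N)\le10p+\tfrac52D^2e^{\beta\eta}I(\nu|\pi).$$

*(ii) Suppose that $p\le1/20$. Let $S$ be a Borel set containing all ϵ-approximate $(\infty,\eta)$-D-stationary points, and suppose that π conditioned on $S$ has Poincaré constant at most $C_S$. Then*

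$$\operatorname{Var}_\pi(w)\le\big(8C_S+40D^2e^{\beta\eta}\big)\int\|\nabla w\|^2d\pi\qquad\forall w\in C^1(\mathbb R^n).$$

*Proof.* Squaring (4.2) gives (i). For (ii), subtract a constant so that $w$ has mean zero on $S$. Since $S\cup\mathcal N\supseteq\operatorname{dom}(f)$,

$$\|w\|_\mu\le\|w\mathbf 1_S\|_\mu+\|w\mathbf 1_{\mathcal N}\|_\mu\le\tfrac12\|w\|_\mu+\big(\sqrt{C_S}+D\sqrt{5e^{\beta\eta}}\big)\|\nabla w\|_\mu.$$

Rearranging and squaring completes the proof. □

## 5 A Metropolis method for DC problems with possibly infinite supremum

We next analyze the standard lazy Metropolis walk. Except in Subsection 5.2, $F$ is assumed finite and $G$-Lipschitz on $\mathbb R^n$. The level sets need not be bounded, and π need not exist.

**Algorithm 1 (The Metropolis walk).**

0. Input $x^{\rm in}\in\mathbb R^n$, $\beta>0$ and an integer $N\ge1$. Set $r=1/(\beta G)$, draw $x^0$ uniformly from $B(x^{\rm in},r)$, and set $k\leftarrow0$.

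1. Draw $z$ uniformly from $B(x^k,r)$.

2. With probability $\frac12\min\{1,e^{-\beta(F(z)-F(x^k))}\}$ set $x^{k+1}=z$. Otherwise set $x^{k+1}=x^k$.

3. Increase $k$ by one. If $k<N$, return to Step 1. Otherwise output one of $x^0,\dots,x^{N-1}$, chosen uniformly at random.

**End.**

**Remark 2.** The walk uses only values of $F$. It has no access to $f$, $\psi$ or $\mathcal Y$, and solves no subproblem. The bound below therefore holds for each fixed DC decomposition of $F$.

### 5.1 Iteration complexity

**Theorem 4.** *Suppose that Assumption 1 holds and that $F$ is $G$-Lipschitz on $\mathbb R^n$. Let $\alpha\in(0,\infty)$, $\eta\ge0$, $\epsilon>0$ and $\beta>\beta_c$. Put*

$$\Delta=F(x^{\rm in})-F^*,\qquad m=\lceil4n^2\alpha\beta G^2\rceil.$$

*Then the output $\bar x$ of Algorithm 1 satisfies*

$$\mathbb P\big(R_{\alpha,\eta}(\bar x)>\epsilon\big)\le20p+1740\,m^2e^{\beta\eta}\,\frac{\beta\Delta+1+n\log(N+1)}{N}.\tag{5.1}$$

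*Proof.* As in [1], we average the decrease of relative entropy over the iterations. Let $P$ be the transition kernel and $\nu_k$ the law of $x^k$. The kernel is reversible with respect to μ. Hence the densities $u_k=d\nu_k/d\mu$ satisfy $u_{k+1}=Pu_k$. They are bounded and have compact support. Set $H_k=\int u_k\log u_k\,d\mu$.

*Step 1: the total decrease of $H_k$.* The number $H_k$ equals $\beta\,\mathbb EF(x^k)$ minus the differential entropy of $\nu_k$. The law $\nu_0$ is uniform on $B(x^{\rm in},r)$, where $\beta F\le\beta F(x^{\rm in})+1$. The law $\nu_N$ is supported in $B(x^{\rm in},(N+1)r)$, so its entropy is at most the logarithm of the volume of that ball. Therefore

$$H_0-H_N\le\beta\Delta+1+n\log(N+1).\tag{5.2}$$

*Step 2: the decrease in one iteration.* Fix $k$ and put $w=\sqrt{u_k}$. Let $V(x)\ge0$ be defined by

$$V(x)^2=\frac1{\operatorname{vol}B(x,r)}\int_{B(x,r)}(w(z)-w(x))^2dz.$$

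Every bounded random variable $U\ge0$ satisfies the standard inequality

$$\mathbb E[U\log U]-\mathbb EU\log\mathbb EU\ge\operatorname{Var}\sqrt U$$

(cf. [11]). Indeed, we may scale so that $\mathbb EU=1$. Then $U\log U\ge2(U-\sqrt U)$ shows that the left-hand side is at least $2-2\mathbb E\sqrt U\ge1-(\mathbb E\sqrt U)^2$.

Because $\beta Gr=1$, the measure $P(x,\cdot)$ dominates $\frac12\delta_x+\frac1{2e}\operatorname{Unif}(B(x,r))$. A variance is half the mean squared difference of two independent copies, so $\operatorname{Var}_{P(x,\cdot)}(w)\ge V(x)^2/(4e)$. By the invariance of μ,

$$H_k-H_{k+1}=\int\big[P(u_k\log u_k)-Pu_k\log Pu_k\big]d\mu\ge\frac{\|V\|_\mu^2}{4e}.\tag{5.3}$$

*Step 3: an estimate in one cube.* Suppose that $\|x-x'\|\le r/n$. The balls $B(x,r)$ and $B(x',r)$ both contain the ball of radius $r(1-\frac1{2n})$ about the midpoint, which has at least half their volume. The triangle inequality in $L^2$ of this smaller ball gives

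$$|w(x)-w(x')|\le\sqrt2\,\big(V(x)+V(x')\big).\tag{5.4}$$

Let $Q$ be a cube of side $4\sqrt n\,\alpha G$. Its diameter is $4n\alpha G\le mr/n$. Take a set $E_l$ and a map $z_l$ from Lemma 2. For $x\in E_l$ put

$$x_i=x+\frac{it_*}m\big(z_l(x)-x\big),\qquad i=0,\dots,m.$$

Consecutive points are at most $r/n$ apart, so (5.4) yields

$$w(x)\le w(x_m)+\sqrt2\sum_{i=0}^{m-1}\big(V(x_i)+V(x_{i+1})\big).$$

Take norms in $L^2(E_l,\mu)$, apply (4.1) and (2.2) to each term, and let $l\to\infty$. We get

$$\sqrt{\nu_k(\mathcal N_Q)}\le\sqrt{5p\,\nu_k(Q)}+2\sqrt2\,m\sqrt{5e^{\beta\eta}}\,\|V\mathbf 1_Q\|_\mu,$$

and hence

$$\nu_k(\mathcal N_Q)\le10p\,\nu_k(Q)+80m^2e^{\beta\eta}\|V\mathbf 1_Q\|_\mu^2.\tag{5.5}$$

*Step 4: summation over cubes.* Let $x\in\mathcal N(\alpha,\eta,\epsilon)$, and let $(\ell,z)$ give a value greater than ϵ in Definition 2. Then

$$F(z)\le\varphi_\ell(z)<F(x)-\frac{\|z-x\|^2}{2\alpha},$$

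so $\|z-x\|<2\alpha G$. Tile $\mathbb R^n$ by a uniformly shifted grid of cubes of side $4\sqrt n\,\alpha G$. The probability that the grid separates $x$ from $z$ is at most $\|z-x\|_1/(4\sqrt n\,\alpha G)\le1/2$. Thus, with probability at least $1/2$, we have $x\in\mathcal N_Q$ for some cube $Q$ of the grid.

Sum (5.5) over the cubes and average over the shift. Together with (5.3), this gives

$$\nu_k(\mathcal N(\alpha,\eta,\epsilon))\le20p+160m^2e^{\beta\eta}\|V\|_\mu^2\le20p+640e\,m^2e^{\beta\eta}(H_k-H_{k+1}).$$

Averaging over $k=0,\dots,N-1$ and using (5.2) proves (5.1), since $640e<1740$. □

**Corollary 3.** *In the setting of Theorem 4, let $\delta\in(0,1)$ and choose*

$$\beta=\Big(1+q+\frac{q^2}2\Big)\beta_c,\qquad q=\sqrt{\frac{2\log(40/\delta)}n}.$$

*Then $\bar x$ is an ϵ-approximate (α, η)-D-stationary point with probability at least $1-\delta$ whenever $N\ge2A\log A$, where*

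$$A=\frac{3480\,m^2(\beta\Delta+2n)}\delta\,\exp\Big(\big(1+q+\tfrac{q^2}2\big)\,n\,(s-1-\log s)\Big).$$

*Proof.* Here $\lambda=1+q+q^2/2\le e^q$, so $p\le(\lambda e^{1-\lambda})^n\le e^{-nq^2/2}=\delta/40$. By (1.2), $\beta_c\eta=n(s-1-\log s)$, so the exponential in $A$ is $e^{\beta\eta}$. The last term of (5.1) is therefore at most $\frac\delta2A\log(N+1)/N$. This is at most $\delta/2$, because $\log(N+1)/N$ is decreasing and $2A\log A+1\le A^2$. □

**Remark 3.** With $\kappa=\eta/\epsilon$ we have $s-1-\log s=\kappa(1+\log s)$. This is asymptotic to κ as $\kappa\to0$ and to $\kappa\log\kappa$ as $\kappa\to\infty$. In particular, for fixed δ and $\eta/\epsilon=O((\log n)/n)$, the number of iterations is polynomial in $n$, $\alpha G^2/\epsilon$ and $\Delta/\epsilon$, for every compact $\mathcal Y$.

### 5.2 Constraints and non-Lipschitz $f$

An arbitrary $f$ can be handled through its Lipschitz envelope

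$$f_M(x):=\min_z\{f(z)+M\|z-x\|\}.$$

Evaluating $f_M$ is a convex problem that does not involve $g$. The next proposition allows Algorithm 1 to be run on $f_M-g$.

**Proposition 1.** *Suppose that Assumption 1 holds with $\Omega=\mathbb R^n$ and that $g$ is $G_0$-Lipschitz. Let $\alpha<\infty$, $0<d\le\sqrt{\alpha\epsilon}$, $2G_0d\le\eta$ and $M=G_0+2\epsilon/d$.*

*(i) The function $F_M:=f_M-g$ is $(M+G_0)$-Lipschitz, and $F^*\le F_M\le F$.*

*(ii) Suppose that $R_{\alpha,\eta}(\bar x)\le\epsilon$ for the pair $(f_M,g)$, and let $\hat x$ attain the minimum in $f_M(\bar x)$. Then $\hat x$ is an $(\epsilon+d^2/\alpha)$-approximate $(\alpha/2,\eta-2G_0d)$-D-stationary point of (1.1).*

*Proof.* For all $x$ and $z$,

$$f(z)+M\|z-x\|-g(x)\ge F(z)+(M-G_0)\|z-x\|.$$

Hence the minimum defining $f_M$ is attained, $F_M\ge F^*$, and $F(\hat x)\le F_M(\bar x)$. The envelope is convex, $M$-Lipschitz and at most $f$. This proves (i).

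For (ii), suppose first that $\|\hat x-\bar x\|\ge d$. Let $z\in[\bar x,\hat x]$ be at distance $d$ from $\bar x$, and let $\ell$ support $g$ at $\bar x$. Since $f_M(z)\le f_M(\bar x)-Md$,

$$f_M(z)-\ell(z)+\frac{d^2}{2\alpha}\le F_M(\bar x)-2\epsilon+\frac\epsilon2.$$

This contradicts the bound on the residual. Thus $\|\hat x-\bar x\|<d$.

Now let $\ell$ be the linearization of $\psi(\cdot,y)$ at $\hat x$, where $y\in\mathcal A(\hat x,\eta-2G_0d)$. It minorizes $g$ on $\mathbb R^n$, so $\|\nabla\ell\|\le G_0$ and $g(\bar x)-\ell(\bar x)\le\eta$. Consequently, for every $z$,

$$F(\hat x)\le F_M(\bar x)\le f_M(z)-\ell(z)+\frac{\|z-\bar x\|^2}{2\alpha}+\epsilon\le f(z)-\ell(z)+\frac{\|z-\hat x\|^2}{\alpha}+\frac{d^2}\alpha+\epsilon.\qquad\square$$

### 5.3 Lower bounds

We first show, by the usual bottleneck argument, that the factor $e^{\beta\eta}$ in (5.1) is necessary in every dimension.

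**Proposition 2.** *Let $\beta,\eta,\epsilon>0$, $\alpha\ge(\beta\eta(\eta+2\epsilon)+\eta)^2/\epsilon$ and $1\le N\le e^{\beta\eta}/(1200n^3)$. There is a problem (1.1) with two affine pieces, $G=2$ and $\Delta=2\epsilon$, on which the output of Algorithm 1 violates Definition 1 with probability at least $1/2$.*

*Proof.* Put $c=\log(8n)/\beta$ and $b=\eta-2c$. The bound on $N$ implies $\beta b>2$. Let $\tau=1/(\beta b)$ and $D=(b+2\epsilon)/\tau$. Writing ξ for the first coordinate of $x$, take $x^{\rm in}=0$ and

$$f(x)=2\operatorname{dist}(\xi,[0,D]),\qquad g(x)=\max\{-\xi,\ \tau\xi-b\}.$$

Then $F$ is 2-Lipschitz and has minimum value $-2\epsilon$ at $\xi=D$. Also $F=|\xi|$ for $\xi\le\xi_0:=b/(1+\tau)$.

If $-c\le\xi\le\xi_0$, the second piece lies below $g$ by $b-(1+\tau)\xi\le\eta$. Changing ξ to $D$ gives this piece the model value $-2\epsilon$, at a proximal cost of at most $(D+\eta)^2/(2\alpha)\le\epsilon/2$. All these points therefore violate Definition 1.

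The first coordinates $\xi^k$ form a Markov chain reversible with respect to $e^{-\beta F}d\xi$. Its steps have length at most $r=1/(2\beta)$. A ball contains the double cone over its central section, so the density of $\xi^0$ is at most $n/(2r)=n\beta$. On its support, $\beta F\le1/2$. By reversibility, every $\xi^k$ has density at most $2n\beta e^{-\beta F}$. Since $\xi_0\ge b-1/\beta>r$, it follows that

$$\mathbb P(\xi^k<-c)\le\tfrac14,\qquad\mathbb P(\xi_0-r\le\xi^k\le\xi_0)\le ne^{3/2-\beta b}\le300n^3e^{-\beta\eta}.$$

The chain must visit $[\xi_0-r,\xi_0]$ before it exceeds $\xi_0$. A union bound shows that the first coordinate of the output lies in $[-c,\xi_0]$ with probability at least $1/2$. □

For large $\eta/\epsilon$, no other method based on values of $F$ has a better exponent than the walk.

**Theorem 5.** *Let $n\ge2$, let $J\ge2$ be an integer, and let*

$$\eta=J+5,\qquad\epsilon=1-1/J,\qquad\alpha=(J+2)^2J^{2J+1}.$$

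*Let $N^*$ be the least number of evaluations of $F$ with which a randomized algorithm, given no other access to the problem, can output an ϵ-approximate (α, η)-D-stationary point with probability at least $2/3$ on every problem (1.1) with 4-Lipschitz $F$ and $F(0)-F^*\le1$.*

*(i) $N^*\ge\frac16(J^J/2)^{n-1}$.*

*(ii) As $n,J\to\infty$, we have $\log N^*=(1+o(1))\,nJ\log J$, and Algorithm 1 attains this exponent.*

*Proof.* (i) Let $\tau=J^{-J}$ and

$$F_0(x)=\min_{0\le j\le J}\{J^{-j}\|x\|+j\},$$

where $j$ runs over integers. For a unit vector $w$, let $d_w(x)$ be the distance from $x$ to the line $\mathbb Rw$, and define

$$f_w(x)=\|x\|+d_w(x)+2\max\{\tau\langle w,x\rangle-J-1,\,0\},$$

$$\ell_w(x)=(1+\tau)\langle w,x\rangle-J,\qquad g_w=\max\{f_w-F_0,\ \ell_w\}.$$

The functions $h_j=(1-J^{-j})\|\cdot\|+d_w$ are sublinear. Hence $g_w$ is the maximum of a compact family of affine functions that includes $\ell_w$ and all $\langle v,\cdot\rangle-j$ with $v\in\partial h_j(0)$. We take this family as $\mathcal Y$. The objective is $F_w=\min\{F_0,\varphi_w\}$, where

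$$\varphi_w(x):=f_w(x)-\ell_w(x)=\|x\|-\langle w,x\rangle+d_w(x)+|\tau\langle w,x\rangle-J-1|-1.$$

It is 4-Lipschitz, with $F_w(0)=0$ and $\min F_w=-1$.

We claim that every $x$ with $\langle w,x\rangle\le0$ violates Definition 1. Put $\rho=\|x\|$. Then $J+\rho\le\varphi_w(x)\le J+(3+\tau)\rho$, so $F_w(x)=F_0(x)$. Let $j$ attain the minimum in $F_0(x)$. For each $i$ choose $v_i\in\partial h_i(x)\subseteq\partial h_i(0)$ and put $\ell_i=\langle v_i,\cdot\rangle-i$. By homogeneity,

$$(f_w-\ell_i)(tx)=tJ^{-i}\rho+i,\qquad0\le t\le1.$$

There are three cases.

*Case (a): $J^{-j}\rho>J/(J-1)$.* Then $j=J$, since otherwise $j+1$ would give a smaller value. The piece $\ell_J$ is active, and moving a distance $1/\tau<\rho$ toward the origin lowers its model by $1$.

*Case (b): $J^{-j}\rho\le J/(J-1)$ and $j\ge1$.* The piece $\ell_{j-1}$ lies below $g_w(x)$ by $(J-1)J^{-j}\rho-1\le\eta$. Its model has value $j-1\le F_w(x)-1$ at the origin, which is at distance $\rho\le2/\tau$.

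*Case (c): $\rho\le J/(J-1)$ and $j=0$.* The piece $\ell_w$ lies below $g_w(x)$ by at most $J+(2+\tau)\rho\le\eta$. Its model has value $-1\le F_w(x)-1$ at $(J+1)w/\tau$.

In each case an η-active piece gives a decrease of at least $1$ within distance $(J+2)/\tau$. The proximal cost is at most $1/(2J)$, and the claim follows.

Next, $\varphi_w(x)\ge d_w(x)+J-\tau\|x\|$ and $F_0(x)\le J+\tau\|x\|$. Thus $F_w(x)=F_0(x)$ unless $d_w(x)<2\tau\|x\|$. For fixed $x\ne0$ and uniformly random $w$, this exceptional event has probability

$$\frac{\int_0^{2\tau}u^{n-2}(1-u^2)^{-1/2}du}{\int_0^1u^{n-2}(1-u^2)^{-1/2}du}\le(2\tau)^{n-1},$$

as the substitution $u=2\tau u'$ shows.

Run an algorithm with at most $N$ queries on $F_0$, and draw $w$ independently. With probability at least $\frac12-N(2\tau)^{n-1}$, all the answers agree with $F_w$ and the output satisfies $\langle w,x\rangle\le0$. On this event the algorithm behaves identically on $F_w$, and fails. A success probability of $2/3$ for every $w$ therefore requires $N(2\tau)^{n-1}\ge1/6$.

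(ii) Apply Corollary 3 with $\delta=1/3$. Here $\eta/\epsilon=J+O(1)$, $q\to0$ and $\log m=O(J\log J+\log n)$. By Remark 3, the walk needs at most $\exp((1+o(1))nJ\log J)$ evaluations. This matches (i). □

## 6 Concluding remarks

We have shown that approximate (α, η)-D-stationarity is a typical property of random points at low temperature. The threshold (1.2) is exact in every dimension. The worst-case failure probability is determined up to the factor $1+e\sqrt n(\lambda-1)$, and the Metropolis walk reaches the stationary set on the time scale $e^{\beta\eta}$.

These results have limits. The polynomial factor in Theorem 4 has high degree and has not been optimized, and the walk does not certify its output. When $\mathcal Y$ is small and known, the algorithms of [13, 17] are far cheaper. The polynomial-time regime also ties η to ϵ, and if both tend to zero the limit need not be D-stationary. For example, take $f(x)=x^2$ and $g(x)=\max\{x,0\}$. The point $-2\eta$ is $4\eta^2$-approximate $(\infty,\eta)$-D-stationary, but $0$ is not D-stationary.

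We do not know whether $n(s-1-\log s)$ remains the best exponent for methods using only values of $F$ when $\eta/\epsilon$ is fixed. It also remains open whether Theorem 4 holds for the last iterate.
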